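# A Short Proof of Mode Stability for Random Feature Mean-Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Feature Mean-Shift (RFMS) seeks the modes of a kernel density estimate by climbing a random Fourier surrogate. Its central guarantee says that a non-degenerate mode of the estimate has exactly one critical point of the surrogate nearby. The existing proof imports the Newton–Kantorovich theorem, and its error tolerances come from a Bernstein inequality in Hilbert space. We prove the guarantee and the tolerances without either tool. Stability follows from maximizing over a ball and integrating along one radius. The gradient and Hessian tolerances follow from one scalar moment computation, with smaller constants. At the tolerances supplied by the RFMS paper, we obtain exactly its radius. For arbitrary tolerances we show that this radius is false, and we prove the theorem with a correction factor between 1 and 2.

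## 1 Introduction

Mean-shift clusters data by moving each point uphill on a kernel density estimate (KDE). One sweep over $n$ points costs order $n^2$ kernel evaluations. RFMS [1] makes the cost linear in $n$ by replacing the KDE with an average of $D$ random waves. Because clusters are defined by modes, the replacement is useful only if the modes survive it.

Theorem 5 of [1] gives this guarantee, and we take it as the main theorem of that paper. Its proof perturbs eigenvalues, bounds an inverse Hessian and a Newton step, and then cites the Newton–Kantorovich theorem. Its inputs, Theorems 3 and 4 of [1], rest on Orlicz-norm estimates and a cited vector Bernstein inequality. This paper replaces the whole chain by elementary arguments:

- **Stability:** One inequality for a second directional derivative gives existence, uniqueness and the type of the critical point (Theorem 2). No inverse matrix, iteration or fixed-point principle is used.
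- **Concentration:** One computation with Jensen's and Markov's inequalities gives both derivative bounds, with explicit constants (Theorem 1).
- **Correction:** The radius printed in [1] holds at the tolerances derived there, but it cannot be proved for all tolerances. We give a counterexample within the RFMS model (Theorem 3). For general tolerances we prove the radius that the Newton–Kantorovich theorem actually yields.

The complete proof consists of Appendices B and C. It does not depend on the counterexample.

## 2 Related Works

**Newton–Kantorovich theorem:** The radius in Theorem 2(a) is Kantorovich's [2]. Ferreira and Svaiter [3] simplify his proof using invariant regions for Newton's method. Alefeld et al. [4] deduce existence from the theorems of Miranda and Borsuk. The shortest earlier route we know freezes the inverse derivative and shows that the resulting map is a contraction. We recall it in Appendix A. Compared with that route, our deterministic step is similar in length but needs less: it dispenses with the inverse, the auxiliary map and the fixed-point argument.

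**Mode stability:** Maximizing a perturbed density over a ball, with concavity for uniqueness, is an established idea. The closest precedents are Azizyan, Singh and Wasserman [5, Lemma 5] and Chen, Genovese and Wasserman [6, Theorem 1]. They use uniform error bounds and compare function values to force the maximizer into the interior. Spokoiny [7, Theorem 3.2] localizes the optimizer of a perturbed strongly convex function through its radial derivative. Our argument draws on both ideas. It needs error bounds at one point only, and it does not have to show that the maximizer is interior.

**Random features and concentration:** Random Fourier features are due to Rahimi and Recht [8]. Szabó and Sriperumbudur [9] bound their derivative errors uniformly using empirical process theory. The pointwise bounds of [1] use the Hilbert-space Bernstein inequality in the form given in [10]. Applying $\cosh$ to a norm is an idea of Pinelis [11], and our centering step is standard symmetrization. Here every coordinate obeys the same moment bound, so convexity reduces the problem to scalars.

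## 3 Notation and Preliminaries

Fix data $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed, and a bandwidth $h>0$. Put $c=(2\pi h^2)^{d/2}$. For independent $\omega_1,\dots,\omega_D\sim\mathcal N(0,h^{-2}I_d)$, define

$$
f(x)=\frac1{nc}\sum_{i=1}^n e^{-\|x-x_i\|^2/(2h^2)},\qquad
Y_\omega(x)=\frac1{nc}\sum_{i=1}^n\cos\langle\omega,x-x_i\rangle,\qquad
g=\frac1D\sum_{p=1}^D Y_{\omega_p}.
$$

In [1], $f$ is written $\hat f_{k_h}$ and $g$ is written $\operatorname{Re}(\hat g)$. The Gaussian characteristic function gives $\mathbb EY_\omega=f$. This identity can be differentiated under the expectation because $\|\omega\|$ has all moments.

Balls $B(x,r)$ are closed, and $\|\cdot\|_F$ is the Frobenius norm. Let $L$ be the Lipschitz constant of $\nabla^2g$ in operator norm. Theorem 2 also holds with any larger $L$, such as the Frobenius Lipschitz constant.

Let $x^*$ be a critical point of $f$ with definite Hessian, and let $\lambda$ be the smallest absolute value of its eigenvalues. For tolerances $\epsilon_1\ge0$ and $0\le\epsilon_2<\lambda$, put

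$$
m=\lambda-\epsilon_2,\qquad \alpha=\frac{L\epsilon_1}{m^2}.
$$

The two accuracy conditions at a point $x$ are

$$
\|\nabla g(x)-\nabla f(x)\|\le\epsilon_1,\qquad
\|\nabla^2g(x)-\nabla^2f(x)\|_F\le\epsilon_2. \tag{1}
$$

Theorem 5 of [1] assumes that $\alpha\le1/2$ and that each inequality in (1) has probability at least $1-\delta/2$. It concludes that, with probability at least $1-\delta$, the ball $B(x^*,\epsilon_1/m)$ contains exactly one critical point of $g$.

Two conventions deserve comment. First, [1] writes the smallest eigenvalue in place of $\lambda$, which literally restricts it to positive definite Hessians. Our definition includes that case and the intended case of modes. Second, $L$ is random, so we place the condition $\alpha\le1/2$ inside the probability statement. This includes the case where it is assumed outright. The tolerances in Theorem 2 may depend on the features.

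## 4 Estimation and Stability Bounds

**Error bounds for the derivatives:** We begin with tolerances for which (1) holds.

**Theorem 1.** *Fix $x\in\mathbb R^d$ and $\delta\in(0,1)$, and put $\ell=\ln(2/\delta)/D$. Each of the following holds with probability at least $1-\delta$:*

$$
\|\nabla g(x)-\nabla f(x)\|\le\frac{2\sqrt{d\ell}}{ch},\qquad
\|\nabla^2g(x)-\nabla^2f(x)\|_F\le\frac{4d\sqrt{\ell+\ell^2}}{ch^2}. \tag{2}
$$

*(Proof in Appendix B.)*

The bounds in Theorems 3 and 4 of [1] are at least

$$
\frac{\sqrt d}{ch}\left(\sqrt{8eC\ell}+8eC\ell\right)
\quad\text{and}\quad
\frac{d}{ch^2}\left(\sqrt{8eC\ell}+8eC\ell\right). \tag{3}
$$

There $C$ satisfies $\|z\|_{\psi_1}\le C\sqrt d$ for a standard Gaussian $z$ in every dimension. Since $\|z\|_{\psi_1}\ge\mathbb E\|z\|\sim\sqrt d$, we have $C\ge1$ and $\sqrt{8eC}>4$. Theorem 1 therefore implies both results.

**Mode stability:** The main theorem needs (1) only at $x^*$.

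**Theorem 2.** *Suppose each inequality in (1) holds at $x^*$ with probability at least $1-\delta/2$. Then each of the following statements holds with probability at least $1-\delta$.*

*(a) If $\alpha\le1/2$, then $g$ has exactly one critical point in*

$$
B\left(x^*,\ \frac{2}{1+\sqrt{1-2\alpha}}\cdot\frac{\epsilon_1}{\lambda-\epsilon_2}\right).
$$

*(b) If $\alpha\le1/2$ and $\epsilon_1\ge\frac{8}{3ch}\sqrt{d\ln(4/\delta)/D}$, then $g$ has exactly one critical point in*

$$
B\left(x^*,\ \frac{\epsilon_1}{\lambda-\epsilon_2}\right).
$$

*When $x^*$ is a mode, this critical point is a non-degenerate mode of $g$ in (b), and also in (a) if $\alpha<1/2$. (Proof in Appendix C.)*

By (3), the gradient tolerance that [1] supplies at failure probability $\delta/2$ exceeds the threshold in (b). Theorems 1 and 2(b) thus give the guarantee of [1] with its own tolerances, radius and probability. For every other tolerance, (a) still shows that the printed ball contains at most one critical point.

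The condition on $\alpha$ is attainable. Indeed $L\le(cD)^{-1}\sum_p\|\omega_p\|^3$, and the mean of this bound does not depend on $D$. For fixed data and tolerances of order $D^{-1/2}$, it follows that $\alpha\to0$ in probability.

**Need for a correction:** The lower bound on $\epsilon_1$ in (b) cannot be dropped, even if (1) is assumed at every point.

**Theorem 3.** *With $d=h=1$, there are a dataset, a non-degenerate mode $x^*$, a number of features $D$, and constants $\delta\in(0,1)$, $\epsilon_1>0$ and $\epsilon_2\in(0,\lambda)$ such that:*

1. *For every $x\in\mathbb R$, each inequality in (1) has probability at least $1-\delta/2$.*
2. *With probability greater than $\delta$, we have $\alpha\le1/2$ and $g$ has no critical point in $B(x^*,\epsilon_1/m)$.*

*The same is true with a local minimum in place of the mode. If $\epsilon_1$ may depend on the features, one can also arrange that $\alpha\le1/2$ always. (Proof in Appendix D.)*

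The discrepancy enters at equation (65) of [1]. There the bound on the first Newton step is used as a bound on the distance to the root.

## 5 Conclusion

Mode stability for RFMS follows from a scalar moment bound and an integral along one radius of a ball. These two arguments recover the printed radius at the tolerances of [1], improve those tolerances, and give a valid radius for all others.

## A Discussion

**Scope:** Like Theorem 5 of [1], our result is local and concerns independent features. It does not exclude critical points of $g$ far from those of $f$. We do not address the convergence of the zeroth-order iteration, which is Theorem 6 of [1].

**Saddle points:** The eigenvalue hypothesis of [1] excludes saddles. The classical frozen-derivative argument [2, 12] extends (a) and (b) to non-degenerate saddles as follows.

Take $x^*=0$ and $H=\nabla^2g(0)$, so that $\|H^{-1}\|\le1/m$ under (1). Choose $r$ satisfying (5) below, exactly as in Appendix C. The map $T(x)=x-H^{-1}\nabla g(x)$ has $\|T'(x)\|\le L\|x\|/m$. By (5), it maps $B(0,r)$ into itself and strictly decreases distances there. A minimizer of $\|T(x)-x\|$ on this ball is therefore its unique fixed point in the ball.

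## B Proof of Theorem 1

*Proof.* Let $Z_1,\dots,Z_D$ be independent copies of a random vector $Z\in\mathbb R^N$, and put $S=\sum_p(Z_p-\mathbb EZ)$. Suppose that $s>0$ and that $\mathbb E\cosh(sX)\le e^{\ell/2}$ for every coordinate $X$ of $Z$. By Jensen's inequality and the AM–GM inequality,

$$
\mathbb Ee^{\pm s(X-\mathbb EX)}\le\mathbb Ee^{sX}\,\mathbb Ee^{-sX}\le(\mathbb E\cosh sX)^2\le e^\ell .
$$

Independence of the $Z_p$ gives $\mathbb E\cosh(sS_i)\le e^{D\ell}$ for each coordinate $S_i$. The function $t\mapsto\cosh\sqrt t$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Hence

$$
\mathbb Ee^{s\|S\|/\sqrt N}\le2\,\mathbb E\cosh\frac{s\|S\|}{\sqrt N}\le\frac2N\sum_{i=1}^N\mathbb E\cosh(sS_i)\le2e^{D\ell}.
$$

By Markov's inequality, except with probability at most $2e^{-D\ell}=\delta$,

$$
\|S\|/D\le2\sqrt N\,\ell/s. \tag{4}
$$

We apply this twice, writing $z=h\omega\sim\mathcal N(0,I_d)$.

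**Gradient.** The vector $Z=ch\nabla Y_\omega(x)$ is $z$ times a scalar in $[-1,1]$. Since $\mathbb E\cosh(sz_i)=e^{s^2/2}$, we may take $N=d$ and $s=\sqrt\ell$. Then (4) is the first bound in (2).

**Hessian.** The matrix $Z=ch^2\nabla^2Y_\omega(x)$ is $zz^\top$ times a scalar in $[-1,1]$. For $0<s<1/2$, the bound $|z_iz_l|\le(z_i^2+z_l^2)/2$ and convexity give

$$
\mathbb E\cosh(sz_iz_l)\le\mathbb E\cosh(sz_1^2)=\frac{\sqrt{1+2s}+\sqrt{1-2s}}{2\sqrt{1-4s^2}}\le\frac1{\sqrt{1-4s^2}}.
$$

Take $N=d^2$ and $4s^2=\ell/(1+\ell)$, so the right side is $\sqrt{1+\ell}\le e^{\ell/2}$. Then (4) is the second bound in (2). ∎

## C Proof of Theorem 2

*Proof.* Translate so that $x^*=0$. Negating both $f$ and $g$ if necessary, assume $\nabla^2f(0)\preceq-\lambda I$. Let $r$ be the radius in (a) or (b). We first check that

$$
Lr\le m,\qquad \|\nabla g(0)\|\le mr-\tfrac12Lr^2. \tag{5}
$$

- In (a), $Lr=(1-\sqrt{1-2\alpha})\,m$ and $mr-\frac12Lr^2=\epsilon_1$. So (5) follows from the gradient inequality in (1).
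- In (b), $Lr=\alpha m$ and $mr-\frac12Lr^2\ge\frac34\epsilon_1$. So (5) follows from the gradient bound of Theorem 1 at level $\delta/2$.

In either case, the gradient bound used and the Hessian inequality in (1) hold together with probability at least $1-\delta$. On that event, every $x$ and every unit vector $u$ satisfy

$$
u^\top\nabla^2g(x)\,u\le L\|x\|-m. \tag{6}
$$

**Existence.** Let $y$ maximize $g$ on $B(0,r)$. Suppose $\nabla g(y)\ne0$, and put $u=\nabla g(y)/\|\nabla g(y)\|$. Moving from $y$ toward $ru$ cannot increase $g$, so $\langle u,ru-y\rangle\le0$. As $\|y\|\le r$, this forces $y=ru$. Now (6) and (5) give the contradiction

$$
0<\langle\nabla g(ru),u\rangle\le\|\nabla g(0)\|+\int_0^r(Lt-m)\,dt\le0 .
$$

**Uniqueness.** Since $Lr\le m$, the right side of (6) is negative in the interior of the ball. The derivative of $g$ along any segment in the ball is therefore strictly decreasing, and cannot vanish at both ends.

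Finally, $Lr<m$ in (b), and also in (a) when $\alpha<1/2$. In these cases (6) shows that $\nabla^2g(y)$ is negative definite. ∎

## D Proof of Theorem 3

*Proof.* We build a nearly degenerate critical point, then add distant data points to make the gradient noise almost equally large everywhere.

Multiplying $f$, $g$ and the tolerances by $nc$ changes neither $\alpha$ nor the radius. We may therefore take $f(x)=\sum_ik(x-x_i)$ with $k(t)=e^{-t^2/2}$, and $Y_\omega(x)=\sum_i\cos(\omega(x-x_i))$.

**Step 1: the data.** The three points $a,a,-b$ contribute $f_0(x)=2k(x-a)+k(x+b)$. The expression $2ak(a)-k(1/a)/a$ is positive at $a=1$ and negative at $a=3$. Choose a zero $a\in(1,3)$, and put $b=1/a$ and $w=2ak(a)=bk(b)$. Then

$$
f_0'(0)=0,\qquad f_0''(0)=w\left(a-\tfrac1a+b-\tfrac1b\right)=0,\qquad f_0'''(0)=w(a^2-b^2)>0 .
$$

At this point the Jacobian of $(a,b)\mapsto(f_0'(0),f_0''(0))$ is

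$$
w\begin{pmatrix}b-a&b-a\\3-a^2&3-b^2\end{pmatrix},
$$

which is invertible. By the inverse function theorem, small changes of $(a,b)$ realize all sufficiently small values of $(f_0'(0),f_0''(0))$.

Add the points $3^{q+1},\dots,3^{q+n-3}$. Their contributions to the first three derivatives at $0$ tend to zero as the integer $q$ grows, uniformly in $n$. Fix $q$ large. There are then absolute constants $\lambda_0>0$ and $\beta\in(0,1]$ such that, for every $n\ge4$, every $\lambda\in(0,\lambda_0]$ and either sign, some $a,b\in(0,3)$ give

$$
f'(0)=0,\qquad f''(0)=\pm\lambda,\qquad f'''(0)\ge\beta. \tag{7}
$$

**Step 2: the noise.** Since $\mathbb E[\omega^2\cos\omega t]=-k''(t)$,

$$
\operatorname{Var}Y_\omega'(x)=\frac12\sum_{i,l}\big[k''(2x-x_i-x_l)-k''(x_i-x_l)\big]-f'(x)^2 .
$$

A sum or nonzero difference of two powers of $3$ determines the pair. So every unit interval contains $O(1)$ of the points $x_i$, of the sums $x_i+x_l$, and of the differences $x_i-x_l$ with $i\ne l$, counted with multiplicity. The Gaussian decay of $k'$ and $k''$ gives

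$$
\operatorname{Var}Y_\omega'(x)=n/2+O(1),
$$

uniformly in $x,n,a,b$.

Next, $\sup_x|Y_\omega'''(x)|\le W:=|\omega|^3\,\big|\sum_ie^{\mathrm j\omega x_i}\big|$, where $\mathrm j^2=-1$. We have $\mathbb EW^2\le15n^2$, and Cauchy–Schwarz gives

$$
(\mathbb EW)^2\le15\sum_{i,l}k(x_i-x_l)=15n+O(1).
$$

Put $\kappa=\beta/(16\sqrt n)$. Since $1/n=o(\kappa)$, we can fix a large $n$ and a number $\sigma>0$ such that, for all $x,a,b$,

$$
(1-\kappa/4)\,\sigma\le\sqrt{\operatorname{Var}Y_\omega'(x)}\le\sigma,\qquad \mathbb EW\le3.9\sqrt n. \tag{8}
$$

From now on only $D$ tends to infinity. Since $L$ is at most an average of $D$ independent copies of $W$, Chebyshev's inequality gives $L\le4\sqrt n$ with probability $1-o(1)$.

**Step 3: the tolerances.** Let $Q$ be the upper tail of the standard normal law, and put $\theta=(1-\kappa/2)/(1-\kappa/4)<1$. As $Q(\theta\tau)/Q(\tau)\to\infty$ when $\tau\to\infty$, we can fix $\tau>0$ with

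$$
Q(\theta\tau)>\delta:=5Q(\tau).
$$

Set

$$
\epsilon_1=\frac{\tau\sigma}{\sqrt D},\qquad \epsilon_2=D^{-1/3},\qquad m=(8\sqrt n\,\epsilon_1)^{1/2},\qquad \lambda=m+\epsilon_2 .
$$

For large $D$, choose the data by (7) and take $x^*=0$. Then $\alpha=L/(8\sqrt n)\le1/2$ with probability $1-o(1)$.

We use the Berry–Esseen theorem: for $D$ i.i.d. variables with variance $v^2$ and third absolute central moment $M$, the distribution function of the standardized sum is uniformly within $O(M/(v^3\sqrt D))$ of the standard normal one. By (8) and $|Y_\omega'|\le n|\omega|$, this error is $o(1)$ uniformly in $x,a,b$. Therefore

$$
\sup_x\Pr\big(|g'(x)-f'(x)|>\epsilon_1\big)\le2Q(\tau)+o(1)<\delta/2
$$

for large $D$, and

$$
\Pr\big(g'(0)>(1-\kappa/2)\epsilon_1\big)\ge Q(\theta\tau)-o(1). \tag{9}
$$

By Chebyshev's inequality, the Hessian inequality in (1) fails at any given $x$ with probability at most $3n^2D^{-1/3}$. This proves assertion 1.

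**Step 4: no critical point.** The printed radius $\rho=\epsilon_1/m$ has order $D^{-1/4}$ and satisfies $\beta\rho^2/2=\kappa\epsilon_1$. With $O_P$ and $o_P$ denoting orders in probability, Chebyshev's and Markov's inequalities give

$$
g''(0)=\pm m+O_P(D^{-1/3}),\qquad g'''(0)\ge\beta-o_P(1),\qquad \sup_x|g''''(x)|=O_P(1).
$$

Both $\rho D^{-1/3}$ and $\rho^3$ are $o(\epsilon_1)$. Taylor's theorem then gives, uniformly for $|t|\le1$,

$$
\frac{g'(\rho t)}{\epsilon_1}\ge\frac{g'(0)}{\epsilon_1}-|t|+\kappa t^2-o_P(1)\ge\frac{g'(0)}{\epsilon_1}-1+\kappa-o_P(1),
$$

where the last step uses $\kappa\le1/2$. By (9), with probability at least $Q(\theta\tau)-o(1)$, we have both $\alpha\le1/2$ and $g'>0$ on $[-\rho,\rho]$. This probability exceeds $\delta$ for large $D$, which proves assertion 2 for either sign in (7).

To make $\alpha\le1/2$ hold always, replace $\epsilon_1$ by $\min\{\epsilon_1,m^2/(2L)\}$. This changes $\epsilon_1$ only on an event of probability $o(1)$, so both assertions persist. ∎
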